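# HOW SMALL CAN THE SUBSETS BE? MINIMAX LIMITS OF ENSEMBLE SUBSET REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ensemble subset regression averages $T$ ridge fits, each using $p_s$ randomly drawn features, and its guarantee needs $p_s$ of order $n\log n$. We determine how far $p_s$ can be lowered when the base learner is arbitrary. Our criterion is the in-sample risk in excess of full ridge regression, with Gaussian coefficients and errors, maximized over designs with bounded Gram spectrum and bounded normalized column norms. Let $p_s=n^\gamma$ with $0<\gamma<1$, $T=n^\tau$ and $\log p=n^{o(1)}$. Apart from boundary cases, the minimax value under uniform sampling converges to $\Delta_0\rho^{2\lfloor\tau/(1-\gamma)\rfloor}$, with $\Delta_0$ and $\rho$ in closed form. No sampling rule computed from the design improves this limit when $\tau+\gamma<2$. No rule that also uses the response improves it when $\tau+\gamma<1$. Both thresholds are sharp. Under mild growth conditions, uniform sampling can match ridge regression if and only if $\log(1+T)/\log(1+n/p_s)\to\infty$.

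**Key words and phrases:** Ensemble size, feature sampling, importance sampling, minimax lower bound, polynomial approximation, ridge regression.

## 1. Introduction

When the number of features $p$ far exceeds the sample size $n$, it is attractive to fit many small models on random feature subsets and average them (Ho (1998)). Zhu, Liang and Ruppert (2023) study this scheme with ridge fits, under the name ENSURE. They bound the in-sample risk of one fit once its subset size $p_s$ is of order $n\log n$, and show that averaging $T$ fits lowers the risk. They close by asking about other base learners and about data-driven sampling.

In this paper, we determine what these two changes can achieve in the worst case over well-conditioned designs, with the risk averaged over Gaussian coefficients. When $p_s$ is polynomially smaller than $n$, the best uniformly sampled ensemble is exactly as good as the best polynomial in the Gram matrix of degree $\lfloor\log T/\log(n/p_s)\rfloor$, boundary cases aside. Each further degree multiplies the required number of members by $n/p_s$. Hence an ensemble of polynomial size needs $p_s\ge n^{1-o(1)}$ to match ridge regression, whatever its base learner.

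The same limit holds for every sampling distribution computed from the design, until the ensemble draws about $n^2$ features in total. This includes leverage scores, clustering of correlated features and determinantal sampling.

Most earlier analyses fix the base learner. LeJeune, Javadi and Baraniuk (2020) and Patil and LeJeune (2024) relate large least squares and ridge ensembles to a single ridge fit in proportional asymptotics. Ruben et al. (2025) compare ridge ensembles at a fixed feature budget. Liu and Schäfer (2026) reduce the bias of sketched ridge regression to high order when the sketch size exceeds the dimension. The closest work is Subedi, Snahoshchenko and Zhao (2026), on Gaussian Hessian sketches below the effective dimension. They prove an error floor for averages of stable shifted inverses and lower it with another spectral filter. Our floor applies to all learners and to data-driven sampling, and it is attained.

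There are also lower bounds for low-rank kernel approximation (Cesa-Bianchi, Mansour and Shamir (2015)), random Fourier features (Avron et al. (2017)) and oblivious sketches (Kacham and Woodruff (2022)). From matrix-vector complexity we borrow the use of a randomly rotated matrix whose spectrum resists polynomial approximation (Chewi et al. (2023); Dereziński, Epperly and Meyer (2026)). In all of these bounds the algorithm retains too little of the matrix. Here the members may jointly see every feature many times, and the obstruction is that their outputs are only added. To our knowledge, the resulting trade-off has not been determined before.

Section 2 defines the problem and gives upper bounds. Section 3 gives the main lower bound and the exact limits. Section 4 treats larger subsets, and Section 5 concludes. All proofs are in the Appendices.

**Notation.** The $k$th column of $X$ is $x^{(k)}$, and $X_S$ consists of the columns in $S$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. A Haar matrix is a uniformly distributed orthogonal matrix. Positive constants $c,C$ depend only on the quantities $d_-,d_+,\sigma$ below, and $c_j,C_j$ may also depend on $j$.

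## 2. Subset Ensembles With Arbitrary Learners

### 2.1. Problem setting

Let $X\in\mathbb R^{n\times p}$ be fixed, with $p\ge n$, and let
$$y=\mu+\epsilon,\qquad \mu=X\beta,$$
where $\beta\sim N(0,p^{-1}I_p)$ and $\epsilon\sim N(0,\sigma^2I_n)$ are independent and $\sigma>0$. Put $K=p^{-1}XX^\top$. For fixed $0<d_-<d_+$, we consider the designs
$$\mathcal X=\Big\{X:\ d_-I\preceq K\preceq d_+I,\ \ \max_k\|x^{(k)}\|^2\le nd_+\Big\}.$$
On this class, condition (3.3) of Zhu, Liang and Ruppert (2023) asks for $p_s$ of order $n\log n$.

Given $X$, we have $y\sim N(0,K+\sigma^2I)$. Full ridge regression with penalty $p\sigma^2$ returns
$$\mu^*=f(K)y=\mathrm E(\mu\mid y),\qquad f(d)=\frac{d}{d+\sigma^2}.$$
We call the excess risk of a prediction $\hat\mu$ over $\mu^*$ its *regret*:
$$\mathrm{Reg}(\hat\mu,X)=\frac{\mathrm E\|\hat\mu-\mu\|^2-\mathrm E\|\mu^*-\mu\|^2}{n}=\frac{\mathrm E\|\hat\mu-\mu^*\|^2}{n}.$$
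Because the regret is an average over $\beta$, a lower bound on it also bounds the risk difference at some fixed $\beta$.

### 2.2. Learners and sampling rules

A *base learner* is any measurable map $g(S,X_S,y)\in\mathbb R^n$. A *sampling rule* specifies a distribution on the subsets of size $p_s$. Given the data, the ensemble draws $S_1,\dots,S_T$ independently from this distribution and returns
$$\hat\mu=T^{-1}\sum_{t=1}^Tg(S_t,X_{S_t},y).$$
We distinguish three types of rule:

- **U:** the distribution is uniform;
- **D:** it is any function of the design $X$;
- **R:** it is any function of the design and the response, $(X,y)$.

For each type $\bullet$, let $\mathcal M_\bullet$ be the infimum of $\sup_{X\in\mathcal X}\mathrm{Reg}(\hat\mu,X)$ over all learners and all rules of that type. Both may depend on $n,p,p_s,T,d_\pm$ and $\sigma$. Clearly $\mathcal M_{\rm R}\le\mathcal M_{\rm D}\le\mathcal M_{\rm U}$. Randomized learners give the same values, because averaging out a learner's private randomness cannot raise the regret.

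Let $\bar g$ be the mean of one member given $(X,y)$. As in Theorem 3 of Zhu, Liang and Ruppert (2023), independence gives
$$\mathrm E\|\hat\mu-\mu^*\|^2=\mathrm E\|\bar g-\mu^*\|^2+\frac1T\mathrm E\|g-\bar g\|^2\ \ge\ \frac1T\mathrm E\|g-\mu^*\|^2.\tag{2.1}$$

### 2.3. A polynomial learner

Put $u_\pm=d_\pm+\sigma^2$, and for integers $j\ge0$ define
$$\rho=\frac{\sqrt{u_+}-\sqrt{u_-}}{\sqrt{u_+}+\sqrt{u_-}},\qquad \Delta_j=\sigma^4\Big(\frac1{\sqrt{u_-}}-\frac1{\sqrt{u_+}}\Big)^2\rho^{2j}.$$
Lemma A.1 gives an explicit polynomial $h_j(d)=\sum_{i=0}^jh_{ji}d^i$ for which $h_j(K)y$ has regret at most $\Delta_j$ on $\mathcal X$. The following algorithm estimates $h_j(K)y$ without bias.

**Algorithm 1.** Polynomial Subset Ensemble of Degree $j$.

- **Sample:** Draw $S$ uniformly and convert it into $p_s$ independent uniform indices, as described in Appendix B. If $j\ge1$, form $j$ batches of $\lfloor p_s/j\rfloor$ indices.
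- **Predict:** Let $K_i$ be the average of $x^{(k)}x^{(k)\top}$ over batch $i$. Return $h_{j0}y+\sum_{i=1}^jh_{ji}K_i\cdots K_1y$.
- **Average:** Take the mean of $T$ independent repetitions.

**Theorem 1.** *Let $X\in\mathcal X$.*

*(a) If $p_s\ge j$, Algorithm 1 has regret at most $\Delta_j+C_jT^{-1}(1+n/p_s)^j$. The second term is absent when $j=0$.*

*(b) Under uniform sampling, the ENSURE learner $X_S(X_S^\top X_S+p_s\sigma^2I)^{-1}X_S^\top y$ gives regret at most $d_+n/p_s$ for every $T$.*

**Remark 1.** Theorem 1 uses familiar tools. Products of independent matrix estimates appear in Agarwal, Bullins and Hazan (2017). Kong and Valiant (2018) combine unbiased moment estimates with polynomial approximation when there are fewer observations than dimensions. Our contribution is the converse.

## 3. A Lower Bound on Excess Risk

Put $\ell=1+\log\binom p{p_s}$, which measures how much information the choice of one subset can carry. Set
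$$\iota_{\rm U}=0,\qquad \iota_{\rm D}=\ell/n^2,\qquad \iota_{\rm R}=\ell/n.$$

**Theorem 2.** *For every $j\ge0$, all $p\ge n$, $1\le p_s\le p$ and $T\ge1$, and each type of sampling rule,*
$$\mathcal M_\bullet\ \ge\ \Delta_j-C_j\Big[\frac1n+\Big\{T\Big(\frac{p_s}n\Big)^{j+1}+T\iota_\bullet\Big\}^{1/2}\Big].$$

The hard design has $j+2$ distinct singular values and randomly rotated singular vectors. A component of $\mu^*$ with squared length about $n\Delta_j$ is obtained from $y$ by applying $j+1$ independent hidden rotations in turn. One subset reveals each rotation on at most $p_s$ dimensions, out of order $n$. A uniformly sampled member therefore has squared correlation at most of order $(p_s/n)^{j+1}$ with this component, and averaging amplifies this by at most a factor of order $T$.

Together with matching constructions, Theorem 2 gives the exact limits.

**Theorem 3.** *Let $n\to\infty$ with $p_s=n^{\gamma+o(1)}$, $T=n^{\tau+o(1)}$, $p\ge n$ and $\log p=n^{o(1)}$, where $0<\gamma<1$ and $\tau\ge0$. Suppose that $\tau/(1-\gamma)$ is not a positive integer, and put $j=\lfloor\tau/(1-\gamma)\rfloor$. Then*
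$$\mathcal M_{\rm U}\to\Delta_j,\qquad
\mathcal M_{\rm D}\to\begin{cases}\Delta_j,&\tau+\gamma<2,\\0,&\tau+\gamma>2,\end{cases}\qquad
\mathcal M_{\rm R}\to\begin{cases}\Delta_0,&\tau+\gamma<1,\\0,&\tau+\gamma>1.\end{cases}$$

Thus the optimal regret is a staircase in $\tau$. Within a step, multiplying the number of members by a small power of $n$ gains nothing in the limit. The first value $\Delta_0$ is attained by a fixed multiple of $y$, which uses no features at all. Table 1 evaluates the limits in one case.

*Table 1. Limiting minimax regret for $\gamma=1/2$, $\sigma^2=1$, $d_-=3$ and $d_+=35$.*

| $\tau$ | U | D | R |
|---|---|---|---|
| $[0,1/2)$ | 1/9 | 1/9 | 1/9 |
| $(1/2,1)$ | 1/36 | 1/36 | 0 |
| $(1,3/2)$ | 1/144 | 1/144 | 0 |
| $(3/2,2)$ | 1/576 | 0 | 0 |

**Remark 2.** The two zero limits are reached by rules that solve the full problem and encode parts of the answer in the labels of $S$. They are not practical methods. They show that the thresholds in the lower bound cannot be moved without restricting the rules.

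## 4. Larger Subsets

ENSURE is recommended with $T=10$ and $p_s$ a multiple of $n$. Theorem 2 is uninformative there, so we give a second bound.

**Theorem 4.** *Put $N=\max(Tp_s,n)$. There is $c>0$ such that $\mathcal M_{\rm D}\ge cn/N$ whenever $N\le c\min(p,\,n^2/\log p)$.*

Suppose that $T$ is bounded, $p_s\ge n$, and this condition holds. Then Theorems 1(b) and 4 show that the minimax regret has order $n/p_s$. Uniformly sampled ENSURE attains this order, and other learners or design-driven rules can improve only the constant.

Combining the bounds settles when a uniformly sampled ensemble can match ridge regression.

**Corollary 1.** *Let $n\to\infty$ with $p_s\to\infty$, $p/n\to\infty$ and $\log p=o(n)$. Then*
$$\mathcal M_{\rm U}\to0\quad\text{if and only if}\quad\frac{\log(1+T)}{\log(1+n/p_s)}\to\infty.$$

For bounded $T$, the exact requirement is therefore $p_s/n\to\infty$. For $T=n^\tau$ with any fixed $\tau>0$, it is $p_s\ge n^{1-o(1)}$.

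## 5. Conclusion

For the averaged in-sample risk on $\mathcal X$, the subset size $n\log n$ can be reduced, and it can fall below $n$ when the ensemble grows. Its exponent cannot be reduced under uniform sampling with polynomially many members. Design-driven sampling does not change the limiting minimax value until about $n^2$ features are drawn.

Three questions remain. First, we have not found the limits on the boundaries in Theorem 3, or the rate when $p_s/n$ is fixed and $T\to\infty$. Second, our ensembles are plain averages of independently drawn members, so boosting and stacking are outside the definition. Third, prediction at new inputs and sparse coefficients call for different benchmarks.

## Appendices

## A. Proof of the Main Lower Bound

Throughout this appendix, $m=p_s$ and $q=j+1$.

### A.1. Three lemmas

The first lemma is a case of the classical weighted Chebyshev problem; see Achieser (1956).

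**Lemma A.1.** *There are a polynomial $h_j$ of degree at most $j$ and points $a_0>\dots>a_q$ in $[d_-,d_+]$ with the following property. The function $e(d)=(d+\sigma^2)^{1/2}\{f(d)-h_j(d)\}$ satisfies $|e|\le\Delta_j^{1/2}$ on $[d_-,d_+]$, and it takes the values $\pm\Delta_j^{1/2}$ with alternating signs at $a_0,\dots,a_q$.*

**Proof.** Put $\alpha=(\sqrt{u_+}+\sqrt{u_-})/2$ and write
$$u=d+\sigma^2=\alpha^2(z+\rho)(z^{-1}+\rho),\qquad z=e^{i\vartheta}.$$
As $\vartheta$ runs from $0$ to $\pi$, $u$ decreases from $u_+$ to $u_-$. Since $u$ is affine in $z+z^{-1}$,
$$\Pi(u)=\tfrac\alpha2\{z^j(z+\rho)+z^{-j}(z^{-1}+\rho)\}$$
is a polynomial of degree $q$ in $u$. On the unit circle, $\Pi(u)=\sqrt u\cos\psi$, where $\psi=\arg\{z^j(z+\rho)\}$ moves continuously from $0$ to $q\pi$. The value $u=0$ corresponds to $z=-\rho$, so
$$|\Pi(0)|=\frac{\alpha(1-\rho^2)}{2\rho^{j+1}}=\sigma^2\Delta_j^{-1/2}.$$
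Define $h_j(d)=1-\sigma^2\{1-\Pi(u)/\Pi(0)\}/u$. Then $e(d)=-\sigma^2\cos\psi/\Pi(0)$. Take $a_l$ to be the point at which $\psi$ first equals $l\pi$. ∎

The second lemma uses a known comparison of Haar and Gaussian matrices (Marcus and Pisier (1981); Tropp (2012)).

**Lemma A.2.** *Let $O$ be a $k\times k$ Haar matrix.*

*(a) For every $A$, $\mathrm Ee^{\langle A,O\rangle}\le\exp\{3\|A\|_F^2/(2k)\}$.*

*(b) If $\|A\|,\|B\|\le1$ and $v\ge0$, then*
$$\mathrm Ee^{v\|AOB\|_F}\le\exp\big\{v(3/k)^{1/2}\|A\|_F\|B\|_F+3v^2/(2k)\big\}.$$

**Proof.** A standard Gaussian $k\times k$ matrix factors as $G=O(G^\top G)^{1/2}$, with independent factors. By symmetry, $\mathrm E(G^\top G)^{1/2}=(\mathrm E\varsigma)I$, where $\varsigma$ is a randomly chosen singular value of $G$. We have $\mathrm E\varsigma^2=k$ and $\mathrm E\varsigma^4=k(2k+1)\le3k^2$, so Hölder's inequality gives $\mathrm E\varsigma\ge(k/3)^{1/2}$. Thus $O=\mathrm E(\kappa G\mid O)$ for some $0<\kappa\le(3/k)^{1/2}$.

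Both integrands are convex in $O$, so Jensen's inequality lets us replace $O$ by $\kappa G$. Part (a) follows at once. For (b), the function $F(G)=\|AGB\|_F$ is 1-Lipschitz and has mean at most $\|A\|_F\|B\|_F$. Apply the Gaussian concentration inequality $\mathrm Ee^{v'(F-\mathrm EF)}\le e^{v'^2/2}$ with $v'=v\kappa$. ∎

The third lemma bounds what a member can learn about a product of rotations, even when its view of them is chosen adversarially.

**Lemma A.3.** *Let $O_0,\dots,O_q$ be independent $b\times b$ Haar matrices, independent of a $\sigma$-field $\mathcal B$, and suppose $3m\le b$. Let $I_{b,r}$ consist of the first $r$ columns of $I_b$, and put $\Psi=O_q\cdots O_0I_{b,r}$. For each $s$ in an index set of size $e^{\ell-1}$, let $P_{1s},\dots,P_{qs}$ be $\mathcal B$-measurable orthogonal projections of rank $m$. Let $H_s$ be a $b\times r$ matrix measurable with respect to*
$$\mathcal F_s=\sigma(\mathcal B,O_0,O_1P_{1s},\dots,O_qP_{qs}).$$
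*Then every random index $S$ with $\mathrm E\|H_S\|_F^2<\infty$ satisfies*
$$\mathrm E\langle\Psi,H_S\rangle\le\theta\,\big(r\,\mathrm E\|H_S\|_F^2\big)^{1/2},\qquad \theta=\Big(\frac{3m}b\Big)^{q/2}+4\Big(\frac{q\ell}{br}\Big)^{1/2}.$$
*The second term of $\theta$ can be dropped if $S$ is independent of $(\mathcal B,O_0,\dots,O_q)$.*

**Proof.** Fix $s$ and write $P_i=P_{is}$. Define $F_0=\sqrt r$ and
$$F_i=\|P_iO_{i-1}P_{i-1}\cdots P_1O_0I_{b,r}\|_F,\qquad 1\le i\le q.$$
Given $\mathcal F_s$, we can write $O_i=O_iP_i+A_iO_i'B_i^\top$ for $i\ge1$. Here $B_i$ and $A_i$ are $\mathcal F_s$-measurable orthonormal bases for the orthogonal complements of the ranges of $P_i$ and $O_iP_i$, and the $O_i'$ are independent Haar matrices of order $b-m$.

It follows that $\|\mathrm E(\Psi\mid\mathcal F_s)\|_F=F_q$. Also $\mathrm EF_i^2=(m/b)\mathrm EF_{i-1}^2$, so $\mathrm EF_q^2=r(m/b)^q$. The Cauchy–Schwarz inequality now proves the claim for independent $S$.

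For general $S$, put $\xi_s=\langle\Psi,H_s\rangle/\|H_s\|_F$, with $0/0=0$, and let $v\ge0$. Condition on $\mathcal F_s$ and integrate out $O_q',\dots,O_1'$ in turn. At each step the exponent of $e^{v\xi_s}$ is affine in $O_i'$, with a coefficient matrix of Frobenius norm at most $v$. By Lemma A.2(a), the step replaces $O_i$ by $O_iP_i$ at the cost of a factor $\exp[3v^2/\{2(b-m)\}]$. After the last step the exponent is at most $vF_q$. Hence
$$\mathrm Ee^{v\xi_s}\le\exp\Big\{\frac{3qv^2}{2(b-m)}\Big\}\,\mathrm Ee^{vF_q}.$$
Integrating out $O_{i-1}$ by Lemma A.2(b) gives
$$\mathrm Ee^{vF_i}\le e^{3v^2/(2b)}\,\mathrm E\exp\{v(3m/b)^{1/2}F_{i-1}\}.$$
Iterating this and using $3m\le b$, we obtain
$$\mathrm Ee^{v\xi_s}\le\exp(v\bar\xi+4qv^2/b),\qquad \bar\xi=\sqrt r\,(3m/b)^{q/2}.$$
Chernoff's inequality and a union bound yield, for $x>0$,
$$\Pr\{(\max_s\xi_s-\bar\xi)_+^2>x\}\le\min\{1,e^{\ell-1-bx/(16q)}\}.$$
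The right side has integral $16q\ell/b$. Thus the $L^2$ norm of $(\max_s\xi_s)_+$ is at most $\bar\xi+4(q\ell/b)^{1/2}=\theta\sqrt r$. Finally, $\langle\Psi,H_S\rangle\le(\max_s\xi_s)_+\|H_S\|_F$, and the Cauchy–Schwarz inequality completes the proof. ∎

### A.2. Proof of Theorem 2

**Step 1: a random design.** With the points of Lemma A.1, define for $0\le l\le q$
$$u_l=a_l+\sigma^2,\qquad \omega_l=\prod_{k\ne l}(a_l-a_k)^{-1},\qquad \nu_l=\frac{|\omega_l|u_l^{-1/2}}{\sum_k|\omega_k|u_k^{-1/2}}.$$
Put $n'=n-3(q+1)$. We may assume $n'\ge n/2$, since otherwise the theorem is trivial for large $C_j$. Choose integers $n_l\ge\nu_ln'+2$ with sum $n$, and let $b=\min_ln_l\ge c_jn$. We may likewise assume $3m\le b$.

Let $D=\mathrm{diag}(a_0,\dots,a_q)$ and $\Lambda=\mathrm{diag}(D\otimes I_b,D_*)$, where the diagonal matrix $D_*$ brings the multiplicity of each $a_l$ up to $n_l$. Fix $Q\in\mathbb R^{n\times p}$ with orthonormal rows and with all columns of squared norm $n/p$. It exists because, by the Schur–Horn theorem, some rank-$n$ projection of $\mathbb R^p$ has constant diagonal. For independent $n\times n$ Haar matrices $U$ and $W$, set
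$$X=\sqrt p\,U\Lambda^{1/2}WQ.$$
Then $K=U\Lambda U^\top$, and $X\in\mathcal X$ always.

**Step 2: several responses for one design.** Take $r=b$ for types U and D, and $r=1$ for type R. Partition $U=(U_0,\dots,U_q,U_*)$, where each $U_l$ has $b$ columns. Independently of $U$ and $W$, draw independent $w_l>0$ with $w_l^2/u_l\sim\chi^2_{n_l}$. Put
$$Y=\sum_{l=0}^qw_lU_lI_{b,r}.$$
We claim that, given $X$, each column of $Y$ has the law $N(0,K+\sigma^2I)$.

A column equals $Uz$, where the component of $z$ in the $l$th eigenspace of $\Lambda$ has length $w_l$. Let $\Omega$ apply an independent Haar matrix to each eigenspace. Replacing $(U,W)$ by $(U\Omega,\Omega^\top W)$ preserves their law and leaves $X$ unchanged. The column becomes $U\Omega z$, and $\Omega z\sim N(0,\Lambda+\sigma^2I)$ is independent of $(U,W)$. This proves the claim.

Now run the ensemble on every column of $Y$, using the same subsets $S_1,\dots,S_T$ for all columns. This is legitimate because either the rule ignores the response or $r=1$. Let $G_s$ be the $n\times r$ matrix of the learner's outputs on subset $s$, and put
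$$\hat M=T^{-1}\sum_tG_{S_t},\qquad R^2=\frac{\mathrm E\|\hat M-f(K)Y\|_F^2}{rn}.$$
By the claim, $R^2\le\sup_{X\in\mathcal X}\mathrm{Reg}(\hat\mu,X)$. We may therefore assume $R^2\le\Delta_j$. From (2.1) and $\mathrm E\|\mu^*\|^2\le nd_+$,
$$(\mathrm E\|G_{S_1}\|_F^2)^{1/2}\le\sqrt{rn}\,(\sqrt T R+\sqrt{d_+})\le C_j\sqrt{rnT}.\tag{A.1}$$

**Step 3: a test direction.** Write $w=(w_0,\dots,w_q)^\top$. Let $\Gamma$ be the orthogonal matrix obtained by applying Gram–Schmidt to $w,Dw,\dots,D^qw$, with rows and columns indexed from $0$. Put $V_i=\sum_l\Gamma_{li}U_l$, so that $Y=\|w\|V_0I_{b,r}$. Our test direction is $\Phi=V_qI_{b,r}$. It satisfies
$$\|\Phi\|_F^2=r,\qquad \langle\Phi,f(K)Y\rangle=r\zeta,\qquad \zeta=\sum_l\Gamma_{lq}w_lf(a_l).$$
We choose the sign of the last column of $\Gamma$ so that $\zeta\ge0$.

The $\omega_l$ are divided-difference weights. They alternate in sign, and $\sum_l\omega_la_l^i=0$ for $i\le j$. Hence the last column of $\Gamma$ is proportional to $(\omega_l/w_l)_l$. Subtracting $h_j$ from $f$ and using Lemma A.1 gives
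$$\zeta=\frac{\Delta_j^{1/2}\sum_l|\omega_l|u_l^{-1/2}}{(\sum_l\omega_l^2/w_l^2)^{1/2}}=\Delta_j^{1/2}\Big(\sum_l\frac{\nu_l^2u_l}{w_l^2}\Big)^{-1/2}.$$
Since $\mathrm E(u_l/w_l^2)=1/(n_l-2)\le1/(\nu_ln')$, Jensen's inequality yields
$$\mathrm E\zeta\ge(\Delta_jn')^{1/2}.\tag{A.2}$$

**Step 4: the hidden rotations.** As in the Lanczos process, $\Gamma^\top D\Gamma$ is tridiagonal. Its Cholesky factor $L$ is therefore lower bidiagonal, and $D^{1/2}=\Gamma L\Gamma'$ for an orthogonal matrix $\Gamma'$ determined by $w$. Let $Z_0,\dots,Z_q,Z_*$ be the row blocks of $Z=\sqrt p\,\mathrm{diag}(\Gamma'\otimes I_b,I)WQ$. Then
$$X=\sum_{i=0}^qL_{ii}V_iZ_i+\sum_{i=1}^qL_{i,i-1}V_iZ_{i-1}+U_*D_*^{1/2}Z_*.$$
Given $w$, the matrix $V=(V_0,\dots,V_q,U_*)$ is Haar. It is independent of $Z$, whose law is invariant under left multiplication by orthogonal matrices.

Take new independent $b\times b$ Haar matrices $O_0,\dots,O_q$. Replace each $V_i$ by $V_iO_i\cdots O_0$ and each $Z_i$ by $(O_i\cdots O_0)^\top Z_i$. This preserves the law of $(w,V,Z)$. So, without changing the joint law of $(X,Y,\Phi)$, we may write
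$$X=\sum_{i=0}^qL_{ii}V_iZ_i+\sum_{i=1}^qL_{i,i-1}V_iO_iZ_{i-1}+U_*D_*^{1/2}Z_*,$$
$$Y=\|w\|V_0O_0I_{b,r},\qquad \Phi=V_qO_q\cdots O_0I_{b,r},$$
with the $O_i$ independent of $\mathcal B=\sigma(w,V,Z)$.

For a subset $s$, let $P_{is}$ be a $\mathcal B$-measurable projection of rank $m$ whose range contains the columns of $Z_{i-1}$ indexed by $s$. Then $X_s$ and $Y$, and hence $G_s$, are $\mathcal F_s$-measurable. Lemma A.3 with $H_s=V_q^\top G_s$, together with (A.1), gives
$$\mathrm E\langle\Phi,\hat M\rangle=\mathrm E\langle\Phi,G_{S_1}\rangle\le C_j\,r\,\theta\sqrt{nT}.\tag{A.3}$$
Because $b\ge c_jn$, our choice of $r$ gives $\theta^2\le C_j\{(m/n)^q+\iota_\bullet\}$ for each of the three types.

**Step 5: conclusion.** By (A.2), (A.3) and the Cauchy–Schwarz inequality,
$$r(\Delta_jn')^{1/2}\le\mathrm E\langle\Phi,f(K)Y-\hat M\rangle+\mathrm E\langle\Phi,\hat M\rangle\le r\sqrt n\,(R+C_j\theta\sqrt T).$$
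Thus $\Delta_j^{1/2}-R\le C_j(n^{-1}+\theta\sqrt T)$. Multiplying by $\Delta_j^{1/2}+R\le2\Delta_j^{1/2}$ proves the theorem. ∎

## B. Proofs of Theorems 1 and 3

**Proof of Theorem 1.** (a) The conversion in Algorithm 1 is as follows. Draw $p_s$ independent uniform labels from $\{1,\dots,p\}$. Keep their pattern of ties, and replace the distinct labels by distinct, randomly chosen elements of $S$. Since $S$ is uniform, the resulting indices are again independent and uniform.

The $K_i$ are then independent with mean $K$, so $\bar g=h_j(K)y$. If $d_1,\dots,d_n$ are the eigenvalues of $K$, Lemma A.1 gives
$$\mathrm E\|\bar g-\mu^*\|^2=\sum_ie(d_i)^2\le n\Delta_j.$$
For $j=0$ we have $g=\bar g$. For $j\ge1$, the bound on the column norms gives
$$\mathrm EK_i^2\preceq K^2+\frac{nd_+}{\lfloor p_s/j\rfloor}K\preceq C_j(1+n/p_s)I.$$
Therefore $\mathrm E\|g\|^2\le C_jn(1+n/p_s)^j$, and (2.1) gives the result.

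(b) The member equals $f(K_S)y$, where $K_S=X_SX_S^\top/p_s$. With $z=(K+\sigma^2I)^{-1}y$,
$$\|f(K_S)y-f(K)y\|=\|\sigma^2(K_S+\sigma^2I)^{-1}(K_S-K)z\|\le\|(K_S-K)z\|.$$
A sample mean has no larger variance without replacement than with it. So, given $y$, the mean square of the right side is at most $nd_+z^\top Kz/p_s$. Finally, $\mathrm Ez^\top Kz=\mathrm{tr}f(K)\le n$, and by (2.1) averaging cannot increase the regret. ∎

**Proof of Theorem 3.** We have $T(p_s/n)^{j+1}\to0$, and $T(p_s/n)^j\to\infty$ if $j\ge1$. Also $T\ell\le n^{\tau+\gamma+o(1)}$, and $\tau+\gamma<1$ implies $j=0$. Theorems 1(a) and 2 therefore give all the nonzero limits.

For the zero limits, let $k=\lfloor\log\binom p{p_s}/\log(2n^2+1)\rfloor$. Since $\binom p{p_s}\ge(n/p_s)^{p_s}$, we have $k\ge n^{\gamma-o(1)}$. Fix an injection from words of length $k$ over $2n^2+1$ symbols into the subsets of size $p_s$. A sampling rule can then pass $k$ independent symbols to each member. We use the symbols for entrywise sampling, in the spirit of Achlioptas and McSherry (2007).

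For type D, put $H=f(K)$. Each column of $H$ has $l_1$ norm at most $\sqrt n$. Send the symbol $(i,l,\mathrm{sign}\,H_{il})$ with probability $|H_{il}|/n^{3/2}$, and a blank with the remaining probability. The learner decodes a blank as zero and any other symbol as $n^{3/2}\mathrm{sign}(H_{il})y_l\mathbf e_i$, where $\mathbf e_i$ is the $i$th coordinate vector. The decoded vector has mean $Hy$ and second moment at most $n^2\|y\|^2$. Averaging all $kT$ decoded vectors gives $\mathcal M_{\rm D}\le u_+n^2/(kT)$.

For type R, send $(i,\mathrm{sign}\,\mu_i^*)$ with probability $|\mu_i^*|/(\sqrt n\|y\|)$, and otherwise a blank. Decode the symbol as $\sqrt n\|y\|\,\mathrm{sign}(\mu_i^*)\mathbf e_i$. The mean is $\mu^*$ and the second moment is at most $n\|y\|^2$, so $\mathcal M_{\rm R}\le u_+n/(kT)$. Both bounds tend to zero in the stated ranges. ∎

## C. Proofs of Theorem 4 and Corollary 1

We use two standard facts (Davidson and Szarek (2001)). First, for $k\ge l$, the singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$. Second, a matrix from the Gaussian orthogonal ensemble (GOE) with off-diagonal variance $1/n$ has norm at most $3$ with probability tending to one.

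**Proof of Theorem 4.** We fix a small $\eta>0$ and then choose $c$ small in terms of $\eta$. The constants $C$ depend on neither. The hypothesis implies $p\ge1/c$ and $\log p\le cn$, so $n$ is large.

*The random design.* Put $\bar d=(d_-+d_+)/2$, $\delta=\eta(n/N)^{1/2}\le\eta$ and $r=\lfloor n/4\rfloor$. Let $\Theta$ be a GOE matrix conditioned on $\|\Theta\|\le3$, an event of probability at least $1/2$. Given $\Theta$, draw the columns of $X$ independently from $N(0,\bar dI+\delta\Theta)$. Then draw the $r$ columns of $Y$ independently from $N(0,K+\sigma^2I)$. Define two events:

- $\mathcal E_1$: $\|K-\bar dI-\delta\Theta\|\le\eta\delta$ and $\max_k\|x^{(k)}\|^2\le nd_+$;
- $\mathcal E_2$: the singular values of $Y$ lie in $[\sqrt{u_-n}/4,\,2\sqrt{u_+n}]$.

With high probability, the first fact gives $\mathcal E_2$ and bounds the matrix norm in $\mathcal E_1$ by $C(n/p)^{1/2}\le C\sqrt c\,\delta/\eta$. The column bound follows from a chi-squared tail bound and a union bound, because $\log p\le cn$ and $\bar d+3\eta<d_+$. Hence $\Pr(\mathcal E_1\cap\mathcal E_2)\ge3/4$. On $\mathcal E_1$ we have $X\in\mathcal X$, and expanding the resolvent gives
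$$\|f(K)-f(\bar d)I-f'(\bar d)\delta\Theta\|\le C\eta\delta.\tag{C.1}$$

*A fixed choice of subsets.* Fix a tuple $\mathbf s=(s_1,\dots,s_T)$. Let $\hat M_{\mathbf s}$ be the matrix of ensemble predictions for the columns of $Y$. It is a function of $Y$ and of at most $N$ observed columns of $X$. Define
$$\mathcal A_{\mathbf s}=\mathcal E_1\cap\mathcal E_2\cap\{\|\hat M_{\mathbf s}-f(K)Y\|_F\le\eta\delta n\}.$$
We bound its probability by a change of measure. Under $\Pr_0$, let the observed columns be $N(0,\bar dI)$ and the columns of $Y$ be $N(0,(\bar d+\sigma^2)I)$, independently of each other and of everything else. The joint law of $\Theta$ and the unobserved columns is unchanged. Let $\mathcal L$ be the density of $\Pr$ with respect to $\Pr_0$.

If $\|A\|^2\le1/2$, the likelihood ratio of $N(0,I+A)$ to $N(0,I)$ has second moment $\det(I-A^2)^{-1/2}\le e^{n\|A\|^2}$. Integrating first over $Y$ and then over the observed columns, we get
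$$\mathrm E_0(\mathcal L^2 1_{\mathcal E_1})\le e^{C(r+N)n\delta^2}\le e^{C\eta^2n^2}.$$

Let $\bar Y=Y(Y^\top Y)^{-1/2}$, and let $Y_\perp$ be an orthonormal basis for the orthogonal complement of its range. By (C.1), on $\mathcal A_{\mathbf s}$ we have
$$\|\sqrt n\,Y_\perp^\top\Theta\bar Y-M'\|_F\le C\eta n,$$
where
$$M'=\frac{\sqrt n}{f'(\bar d)\delta}\,Y_\perp^\top\hat M_{\mathbf s}(Y^\top Y)^{-1/2}.$$
Under $\Pr_0$, the pair $(Y,M')$ is independent of $\Theta$. For an unconditioned GOE matrix, $\sqrt n\,Y_\perp^\top\Theta\bar Y$ has $r(n-r)\ge n^2/6$ independent standard normal entries. A standard normal variable $\xi$ satisfies $\mathrm Ee^{-(\xi-x)^2/2}\le2^{-1/2}$ for every $x$. Markov's inequality therefore gives
$$\Pr\nolimits_0(\mathcal A_{\mathbf s})\le2e^{C\eta^2n^2}2^{-n^2/12}.$$
By the Cauchy–Schwarz inequality, $\Pr(\mathcal A_{\mathbf s})\le e^{-n^2/40}$ when $\eta$ is small.

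*All choices of subsets.* There are at most $p^N\le e^{cn^2}$ tuples. So, with probability at least $1/2$, $\mathcal E_1$ holds and every tuple has error greater than $\eta\delta n$. A rule of type D draws its tuple independently of $Y$ given $X$. It follows that
$$rn\sup_{X\in\mathcal X}\mathrm{Reg}(\hat\mu,X)\ge\tfrac12\eta^2\delta^2n^2.$$
Hence $\mathcal M_{\rm D}\ge2\eta^4n/N$. ∎

**Proof of Corollary 1.** By passing to subsequences, we may assume that $p_s/n$ has a limit in $[0,\infty]$.

Suppose that the ratio of logarithms diverges. If $p_s/n\to\infty$, apply Theorem 1(b). Otherwise $1+n/p_s$ is bounded away from one, so $(1+n/p_s)^j/T\to0$ for every $j$. Theorem 1(a) then gives $\limsup\mathcal M_{\rm U}\le\inf_j\Delta_j=0$.

Conversely, suppose that the ratio is at most an integer $j$ along a subsequence, so that $2\le1+T\le(1+n/p_s)^j$. If $p_s/n\to0$, then $T(p_s/n)^{j+1}\to0$, and Theorem 2 gives $\liminf\mathcal M_{\rm U}\ge\Delta_j$. Otherwise both $T$ and $p_s/n$ are bounded. Then $N=O(n)$, and Theorem 4 keeps $\mathcal M_{\rm U}$ away from zero. ∎
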